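# THE WORST-CASE WEIGHT OF BROTHER-CONNECTED TREES IN TRIANGULATED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brother-connected trees (BCTs) were introduced by Frangioni and Gentile as an easily handled substitute for general triangulated subgraphs in preconditioners for network flow problems. We ask how much weight the substitution can cost. In a connected triangulated graph with nonnegative arc weights and cliques of at most $k+1$ nodes, a spanning tree can be guaranteed only a fraction $1/k$ of the weight. We prove that the worst-case fraction for BCTs of depth at most $h$ is $(1+o(1))\min\{h,\,e\ln k\}/k$ as $k\to\infty$, uniformly in $h$. For $k=2$ and $h\ge2$ it is exactly $2/3$. For large $k$ and depths up to $(e-o(1))\ln k$, a randomized algorithm attains the bound in expectation in time $n^{O(h)}$, even if the triangulated graph is an unknown subgraph of the input. The results concern weight, not condition numbers.

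**Key words.** brother-connected trees, triangulated graphs, subgraph-based preconditioners, randomized rounding

**AMS subject classifications.** 05C35, 68W25, 65F08

## 1. Introduction.

Let $G=(N,A)$ be a connected simple graph with $n$ nodes and arc weights $w\ge0$. The *width* of a triangulated (chordal) graph is the size of its largest clique minus one. We are concerned with the problem

$$\tau_k=\max\{w(H): H \text{ is a triangulated subgraph of } G \text{ of width at most } k\}.\tag{1.1}$$

It arises in interior point methods for min cost flow, which repeatedly solve systems in a weighted Laplacian of $G$. The Laplacian of a feasible $H$ has a Cholesky factor with no fill-in and at most $k$ off-diagonal entries per column [12]. It is therefore a cheap preconditioner, and its weight is the usual heuristic measure of its quality. The case $k=1$ gives the maximum-weight spanning tree (MST) preconditioner of [11].

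Frangioni and Gentile [5] replaced general triangulated graphs by *brother-connected trees* (BCTs). These consist of a spanning tree, further trees joining brothers in it, further trees joining brothers in those, and so on. The number of levels is the *depth*. Heuristics for depth 2 are developed in [5, 6], and it is shown in [5] that the MST has at least half the weight of the best BCT of depth 2. That result compares a heuristic with the best BCT. It does not say how the best BCT compares with the triangulated subgraphs that it replaces.

Some related comparisons are known. Karger and Srebro [9] consider the more general setting of weights on cliques. They show that disjoint *windmills*, which are special BCTs, retain a fraction $1/(k+1)!$ of the optimum. For arc weights this is weaker than the fraction $1/k$ retained by a spanning tree. Călinescu et al. [1] treat width 2 with unit weights, using *spruce structures* to improve on spanning trees. Dvořák and Sereni [4] reduce graphs of bounded treewidth to bounded treedepth by deleting a small fraction of the nodes, but the resulting graphs need not be BCTs. For general $k$ we know of no published guarantee for BCTs better than $1/k$.

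Define $\beta(k,h)$ as the largest number such that every $(G,w)$ has a BCT of depth at most $h$ and weight at least $\beta(k,h)\tau_k$. We allow $h=\infty$. Our main result is that

$$\beta(k,h)=(1+o(1))\,\frac{\min\{h,\ e\ln k\}}{k}\qquad(k\to\infty),\tag{1.2}$$

uniformly in $h\ge1$, where $e$ is the base of the natural logarithm. In the worst case, then, each of the first $(e-o(1))\ln k$ levels is worth a whole spanning tree, and all further levels together contribute a lower-order term. The lower bound comes from a linear program (LP) that does not need a solution of (1.1).

Section 2 describes BCTs by lists of fathers, proves the upper bounds, and settles width 2. Section 3 presents the LP and its rounding. Section 4 constructs a heavy solution of the LP and proves (1.2). Section 5 examines the running time and the effect of allowing arcs outside $G$, and section 6 lists some remaining questions.

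## 2. Brother-connected trees in triangulated graphs.

The nodes of a triangulated graph of width at most $k$ can be ordered so that the set $B(v)$ of earlier neighbors of each node $v$ is a clique of at most $k$ nodes [12]. If the graph is connected, $B(v)$ is empty only for the first node.

Any triangulated subgraph of $G$ can be made spanning and connected by adding bridges. Hence $\beta(k,h)$ does not change if $G$ itself is required to be triangulated of width at most $k$, so that $\tau_k=w(G)$. Keeping the heaviest arc from each $v$ to $B(v)$ shows that $\beta(k,1)\ge1/k$.

### 2.1. Lists of fathers.

We restate the definition of [5]. A single node is a BCT of depth 0. A graph $S$ is a BCT of depth at most $h\ge1$ if it has a rooted spanning tree $T$ with the following property. After the arcs of $T$ are deleted, every component with more than one node consists of sons of one node of $T$ and is a BCT of depth at most $h-1$. A *BCT of $G$* is a spanning subgraph of $G$ which is a BCT.

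Fix such a recursive representation. The *list* of the root is empty. The list of any other node is its father in $T$, followed by its list in its component. The arcs of $S$ are exactly those joining a node to a member of its list, and lists have length at most $h$.

Call a sequence $(u_1,\dots,u_j)$ *legal* if, for every $i\le j$, the list of $u_i$ begins with $u_1,\dots,u_{i-1}$. A legal sequence is a clique, its prefixes are legal, and it is determined by its length and its last node.

LEMMA 2.1. *Every list of a BCT is legal. Conversely, adding a new node whose list is a nonempty legal sequence of length $j$ to a BCT of depth at most $h$ gives a BCT of depth at most $\max\{h,j\}$, with all other lists unchanged.*

*Proof.* The first claim follows by induction on the depth, since the nodes of a component have the same father in $T$.

For the second, let the sequence be $(u_1,\dots,u_j)$, and make the new node a son of $u_1$ in $T$. If $j=1$ we are done. Otherwise $u_2,\dots,u_j$ are sons of $u_1$, lie in one component, and form a legal sequence of that component. Apply induction on $j$ to the component. □

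### 2.2. Upper bounds.

PROPOSITION 2.2. *For all $k$ and finite $h$ we have $\beta(k,h)\le h/k$. Moreover, $\beta(k,\infty)\le(e\ln k+O(1))/k$. Both bounds are witnessed by graphs with unit weights.*

*Proof.* Join $n-k$ independent nodes to all nodes of a $k$-clique. This graph has at least $k(n-k)$ arcs, whereas a BCT of depth at most $h$ has at most $hn$. Letting $n\to\infty$ gives the first bound.

For the second, let $k\ge3$, let $K$ be a $k$-clique, and put $s=\lfloor k/e\rfloor$. For every $s$-subset $X$ of $K$, add a node $v_X$ adjacent exactly to $X$. The graph is triangulated, has width at most $k$, and has at least $s\binom ks$ arcs.

Fix any BCT. The lists of the nodes of $K$ have total length at most $k^2$. If the list of $v_X$ has length at least $j$, then $X$ contains a legal sequence of length $j$. There are at most $k$ such sequences in $K$, and a uniformly random $X$ contains a given one with probability at most $(s/k)^j\le e^{-j}$. The average length of the list of $v_X$ is therefore at most

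$$\sum_{j\ge1}\min\{1,ke^{-j}\}\le\ln k+2 .$$

The BCT thus has at most a fraction $\big(\ln k+2+k^2/\binom ks\big)/s=(e\ln k+O(1))/k$ of the arcs. □

### 2.3. Depth 2.

For the depth used in [5, 6], a coloring argument nearly matches the bound $2/k$. The constant $2/3$ below also occurs for unweighted spruce structures in [1].

PROPOSITION 2.3. *For every $k\ge1$ we have $\beta(k,2)\ge2/(k+1)$. For every $h\ge2$ we have $\beta(2,h)=2/3$.*

*Proof.* Let $G$ be triangulated of width at most $k$, ordered as above. Color it properly with $k+1$ colors and select two colors at random. Give each node $v$ the list of nodes of $B(v)$ with a selected color, in increasing order. If there are none, use any one node of $B(v)$; the first node has an empty list.

If this produces a list $(a,b)$, then $a$ is the only node of $B(b)$ with a selected color, so the list of $b$ is $(a)$. All lists are therefore legal, and Lemma 2.1 gives a BCT of depth at most 2. An arc is kept whenever its earlier end has a selected color, which has probability $2/(k+1)$.

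For the upper bound, take nodes $a$, $b_j$, $v_{ij}$, $v'_{ij}$ with $1\le i,j\le s$. Give weight 0 to the arcs $ab_j$ and $b_jv_{ij}$, and weight 1 to the arcs $av_{ij}$, $b_jv'_{ij}$, and $v_{ij}v'_{ij}$. This graph is triangulated of width 2 and has weight $3s^2$.

Fix a BCT; its lists have length at most 2. Call $(i,j)$ *ordinary* if the list of $a$ contains neither $b_j$ nor $v_{ij}$, and the list of $b_j$ contains neither $v_{ij}$ nor $v'_{ij}$. All but at most $4s$ pairs are ordinary.

Suppose that the BCT has all three unit arcs of an ordinary pair, and drop the indices. Then $a$ is in the list of $v$, and $b$ is in the list of $v'$. Since $a$ and $v'$ are not adjacent, $v'$ is not in the list of $v$. Hence the list of $v'$ is $(v,b)$ or $(b,v)$. In the first case $v$ is in the list of $b$. In the second case the list of $v$ is $(b,a)$, so $b$ is in the list of $a$. Both are excluded. The BCT therefore weighs at most $2s^2+4s$, and we let $s\to\infty$. □

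## 3. Finding heavy brother-connected trees.

We use a small random set of nodes to build many legal sequences, and let every other node choose one of them as its list. Variables indexed by paths and rounded from the top down are used in [7] for group Steiner trees and in [9] for windmills. Here a parameter $\eta\in(0,1]$ forces the solution to be spread out, so that the rounding loses almost nothing.

### 3.1. The linear program.

A *chain* is a sequence of at most $h$ distinct, pairwise adjacent nodes of $G$. We write $\alpha\preceq\gamma$ if $\alpha$ is a prefix of $\gamma$, and $\alpha\prec\gamma$ if it is a proper prefix. The longest common prefix of $\gamma$ and $\gamma'$ is $\gamma\wedge\gamma'$. For $\gamma\neq\emptyset$, let $\ell(\gamma)$ be its last node and $\gamma^-$ the chain without that node.

There is a variable $q(\gamma)\ge0$ for each chain, with $q(\emptyset)=1$. There is a variable $z(\gamma,v)\ge0$ for each node $v$ and each nonempty chain $\gamma$ of neighbors of $v$. Put $w(\gamma,v)=\sum_{u\in\gamma}w_{uv}$. The LP maximizes $Z=\sum_{\gamma,v}w(\gamma,v)z(\gamma,v)$ subject to

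$$\sum_{\gamma\succ\alpha,\ \ell(\gamma)=u}q(\gamma)\le\eta\,q(\alpha)\qquad\text{for all chains }\alpha\text{ and all }u\in N,\tag{3.1}$$

$$\sum_{\gamma\succeq\alpha}z(\gamma,v)\le\eta\,q(\alpha)\qquad\text{for all chains }\alpha\ne\emptyset\text{ and all }v\in N,\tag{3.2}$$

$$\sum_{\gamma}z(\gamma,v)\le1\qquad\text{for all }v\in N.\tag{3.3}$$

It has $n^{O(h)}$ variables and constraints. Fix a feasible solution, and put

$$\delta=h(h+2)\eta+\sqrt{h\eta}.$$

### 3.2. Sampling the chains.

Discard the chains with $q(\gamma)=0$. By (3.1) and (3.2), all variables attached to them and to their extensions vanish. Mark each remaining nonempty chain independently with probability $q(\gamma)/q(\gamma^-)$, which is at most $\eta$ by (3.1).

A nonempty chain is *active* if all its nonempty prefixes are marked. Thus $\gamma$ is active with probability $q(\gamma)$, and

$$\Pr(\gamma'\text{ active}\mid\gamma\text{ active})=q(\gamma')/q(\gamma\wedge\gamma').\tag{3.4}$$

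An active chain is *clean* if each of its nodes is the last node of only one active chain. Nonempty prefixes of clean chains are clean. The last nodes of clean chains are called *centers*, and all other nodes are *free*.

Each center $u$ ends a unique clean chain $\gamma_u$. The centers whose chains start at the same node $r$ form a *cluster* with *head* $r$. Clusters are disjoint, and every clean chain lies in one cluster.

Let $y(\gamma,v)=z(\gamma,v)/q(\gamma)$ if $\gamma$ is active, and let it be 0 otherwise. Let $Y_{vr}$ be the sum of $y(\gamma,v)$ over the chains starting at $r$, and let $Y_v=\sum_rY_{vr}$. Given the marks, each node $v$ independently *draws* at most one chain, choosing $\gamma$ with probability $y(\gamma,v)/\max\{1,Y_v\}$.

LEMMA 3.1. *For every node $v$ we have $\mathbb E\max_rY_{vr}\le\sqrt{h\eta}$. Moreover, with probability at least $(1-\delta)z(\gamma,v)$, the node $v$ is free, the chain $\gamma$ is clean, and $v$ draws $\gamma$.*

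*Proof.* Let $\gamma$ start at $r$. Group the chains starting at $r$ by their longest common prefix with $\gamma$. There are at most $h$ groups, so (3.4) and (3.2) give

$$\mathbb E[Y_{vr}\mid\gamma\text{ active}]\le h\eta.\tag{3.5}$$

Multiplying by $z(\gamma,v)$, summing over all $\gamma$, and using (3.3), we obtain $\mathbb E\sum_rY_{vr}^2\le h\eta$. This proves the first claim.

For distinct $r$ the variables $Y_{vr}$ depend on disjoint sets of marks. Hence $Y_v$ has variance at most $h\eta$. Its mean is at most 1, so $\mathbb E(Y_v-1)_+\le\sqrt{h\eta}$. Conditioning on $\gamma$ being active affects only the summand $Y_{vr}$, and (3.5) gives

$$\mathbb E[(Y_v-1)_+\mid\gamma\text{ active}]\le\sqrt{h\eta}+h\eta .$$

Next fix a node $u$, and consider the chains that end at $u$ and are not prefixes of $\gamma$. Group them in the same way. The common prefix has length between 0 and $h-1$. By (3.4) and (3.1), the conditional expected number of active ones is at most $h\eta$.

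Apply this to $v$ and to each node of $\gamma$. The event $F$ that $\gamma$ is clean and $v$ is free then has conditional probability at least $1-h(h+1)\eta$. The probability in the statement equals

$$z(\gamma,v)\ \mathbb E\left[\frac{\mathbf 1_F}{\max\{1,Y_v\}}\ \Big|\ \gamma\text{ active}\right],$$

and the fraction is at least $\mathbf 1_F-(Y_v-1)_+$. □

### 3.3. Assembling a spanning BCT.

The clusters must be joined into a single BCT. This needs some care, because a cluster may be reachable only through a node other than its head.

Let $a$ be a node already in the BCT, and consider a cluster with head $r$ that is not yet in it. We use two operations.

- If $a$ is adjacent to $r$, we can insert the cluster *below $a$*. The head gets the list $(a)$, and every other center $u$ of the cluster gets $\gamma_u^-$.
- If $a$ is adjacent to a center $c\ne r$ of the cluster, we can insert the cluster *through $c$*. Then $c$ gets $(a)$, the head gets $(c)$, and every other center $u$ gets $\gamma_u^-$ with $c$ deleted. We say that $c$ is *demoted*.

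The other centers are added in order of increasing length of $\gamma_u$. In both cases Lemma 2.1 applies at each addition. Afterward every clean chain of the cluster, with the demoted node deleted, is legal.

PROPOSITION 3.2. *From any feasible solution of the LP with value $Z$, one can construct in time $n^{O(h)}$ a random BCT of $G$ of depth at most $h$ and expected weight at least $(1-3\delta)Z$.*

*Proof.* If there are no centers, let $S$ be any spanning tree. Otherwise start $S$ with one cluster, giving its head an empty list. Repeat the following until $S$ spans $G$, breaking all ties by a fixed order of the nodes.

(i) If some free node $v\notin S$ has a neighbor $a\in S$, select it and reveal its draw. If the draw is a clean chain whose cluster is in $S$, give $v$ that chain as its list, with any demoted node deleted. Otherwise give $v$ the list $(a)$; if the draw is a clean chain, then also insert its cluster below $v$.

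(ii) If (i) does not apply, connectivity provides a center $c\notin S$ with a neighbor $a\in S$. Insert its cluster below $a$ if $c$ is the head, and through $c$ otherwise.

The result is a BCT of depth at most $h$. Let $W$ be the sum of $w(\gamma,v)$ over the free nodes $v$ that draw a clean chain $\gamma$. Lemma 3.1 gives $\mathbb EW\ge(1-\delta)Z$.

Let $\mu(v)$ be the largest weight of an arc at $v$. An MST has an arc of weight $\mu(v)$ at every $v$, so $\sum_v\mu(v)\le2w(\mathrm{MST})$. Arcs counted in $W$ can be missing from $S$ in two ways.

First, a node may draw a clean chain whose cluster is not yet in $S$. This happens at most once per cluster, so the total loss is at most the sum of $\mu(u)$ over the centers. By (3.1) with $\alpha=\emptyset$, a node is a center with probability at most $\eta$. The expected loss is at most $2\eta\,w(\mathrm{MST})$.

Second, the clean chain drawn by $v$ may contain a node demoted earlier. Once a neighbor of $v$ is in $S$, step (ii) is not executed again before $v$ is selected. Hence at most one neighbor $c$ of $v$ has been demoted when $v$ is selected. Given the marks, the history up to that moment is independent of the draw of $v$. A clean chain containing $c$ starts at the head of the cluster of $c$, so $v$ draws one with conditional probability at most $\max_rY_{vr}$. It then loses at most $\mu(v)$. By Lemma 3.1, the expected total loss is at most $2\sqrt{h\eta}\,w(\mathrm{MST})$.

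Consequently $\mathbb E\,w(S)+2\delta\,w(\mathrm{MST})\ge(1-\delta)Z$. The heavier of $S$ and the MST has expected weight at least $(1-\delta)Z/(1+2\delta)\ge(1-3\delta)Z$. □

## 4. The worst-case ratio.

Throughout this section $k$ exceeds a sufficiently large absolute constant. We set

$$\lambda=\ln k,\qquad\eta=1/\lceil\lambda^5\rceil,\qquad\zeta=\lambda^{13}/k,\qquad h_k=\big\lfloor e\lambda-40\sqrt{\lambda\ln\lambda}\big\rfloor,$$

and assume $1\le h\le h_k$. Then $\zeta k\ge h^2/\eta^2$ and $\delta\le2/\lambda^2$.

We would like each node $v$ to choose a uniformly random $h$-subset of $B(v)$. The difficulty is that a prefix lying unusually early in $B(v)$ has too many extensions to satisfy (3.2). We therefore exclude such prefixes.

### 4.1. Admissible sequences.

Let $B$ be an ordered set with at most $k$ elements. For $a\in B$, let $b_B(a)$ be the number of elements of $B$ preceding $a$. An increasing sequence $(u_1,\dots,u_i)$ in $B$ is *admissible in $B$* if

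$$\binom{b_B(u_j)}{j-1}\ge\zeta\binom{k}{j-1}\qquad(j=1,\dots,i).\tag{4.1}$$

The constant $e$ enters in the next lemma. It is the same constant as in the height $e\ln k$ of a random recursive tree [10], although we do not use that result.

LEMMA 4.1. *Let $|B|=k$ and $a\in B$. A uniformly random $h$-subset of $B$ containing $a$, listed in increasing order, is admissible with probability at least $1-3/\lambda^2$.*

*Proof.* Condition (4.1) always holds for $j=1$. For $1\le t<h$, let $b_t\le k-1$ be the largest integer with $\binom{b_t}t<\zeta\binom kt$. Let $X_t$ count the $h-1$ random elements that lie among the first $b_t$ elements of $B\setminus\{a\}$.

If (4.1) fails for $j=t+1$, then $u_1,\dots,u_{t+1}$ lie among the first $b_t+1$ elements of $B$. Whether or not $a$ is among these elements, this implies $X_t\ge t$. Since $h\le3\lambda$, it suffices to prove $\Pr(X_t\ge t)\le\lambda^{-3}$.

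Put $L=\ln(1/\zeta)=\lambda-13\ln\lambda$, and note that $h\le eL$. For $t\le L/5$, a union bound gives

$$\Pr(X_t\ge t)\le\binom{h-1}t\frac{\binom{b_t}t}{\binom{k-1}t}\le2\zeta\Big(\frac{e^2L}t\Big)^t\le2e^{-L}(5e^2)^{L/5}\le2e^{-L/4}\le\lambda^{-3}.$$

Now let $t>L/5$, so that $t\ge\lambda/6$. For $b\ge t$ we have $\binom bt/\binom kt\ge((b-t)/k)^t$. Hence $b_t\le ke^{-L/t}+t$. Using $e^{-x}\le1/(ex)$, we get

$$\mathbb EX_t\le\frac{hb_t}k\le t\Big(\frac h{eL}+\frac hk\Big)\le(1-\sigma)t,\qquad\sigma=14\sqrt{\frac{\ln\lambda}\lambda}.$$

The last step uses $40/e>14$. Hoeffding's inequality holds for sampling without replacement [8], and gives

$$\Pr(X_t\ge t)\le\exp(-2\sigma^2t^2/h)\le\exp\Big(-\frac{392}{108}\ln\lambda\Big)\le\lambda^{-3}.\qquad\square$$

### 4.2. A heavy fractional solution.

PROPOSITION 4.2. *With the parameters above, the LP has a feasible solution with $Z\ge(1-3/\lambda^2)(h/k)\tau_k$.*

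*Proof.* Let $H$ be a spanning subgraph attaining (1.1), ordered as in section 2. Immediately before each node $v$, insert $k-|B(v)|$ dummy nodes. Join them by arcs of weight 0 to one another, to $v$, and to the original set $B(v)$. In the enlarged graph every set $B(v)$ is still a clique of at most $k$ nodes, and it has exactly $k$ nodes when $v$ is original. We first construct a solution on this graph.

Suppose that $a$ precedes $u$ and both lie in $B(v)$. Every node of $B(v)$ preceding $u$ lies in $B(u)$, so $b_{B(u)}(a)\ge b_{B(v)}(a)$. It follows that

$$\gamma\ne\emptyset\text{ admissible in }B(v)\quad\Longrightarrow\quad\gamma^-\text{ admissible in }B(\ell(\gamma)).\tag{4.2}$$

For a chain $\gamma$ of length $i\ge1$ such that $\gamma^-$ is admissible in $B(\ell(\gamma))$, set

$$q(\gamma)=q_i:=\frac{\eta}{h\binom k{i-1}} .$$

For an original node $v$ and a chain $\gamma$ of length $h$ admissible in $B(v)$, set $z(\gamma,v)=1/\binom kh$. All other variables, except $q(\emptyset)$, are zero.

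Constraint (3.3) is immediate. For $\alpha=\emptyset$, the left-hand side of (3.1) is at most $\sum_{i=1}^h\binom k{i-1}q_i=\eta$.

Consider (3.1) or (3.2) for a node $u$ and a chain $\alpha$ of length $j\ge1$. The left-hand side vanishes unless $\alpha$ is admissible in $B(u)$. In that case $q(\alpha)=q_j$ by (4.2). Put $b=b_{B(u)}(\ell(\alpha))$. For $j\le i\le h$, the number of increasing sequences of length $i$ in $B(u)$ that begin with $\alpha$ is at most

$$\binom{k-1-b}{i-j}\le\frac{\binom{k-1}{i-1}}{\binom b{j-1}}\le\frac{h\binom ki}{\zeta k\binom k{j-1}}=\frac{h^2}{\eta\zeta k}\,q_j\binom ki\le\eta\,q_j\binom ki .$$

The first inequality keeps one term of Vandermonde's identity, and the second uses (4.1). Taking $i=h$ proves (3.2). The left-hand side of (3.1) is at most

$$\sum_{i=j}^{h-1}\eta\,q_j\binom ki q_{i+1}\le\eta^2q_j ,$$

so (3.1) holds too.

A fraction $h/k$ of the $h$-subsets of $B(v)$ contain a given $a\in B(v)$. By Lemma 4.1, the weight of each arc of $H$ therefore has coefficient at least $(1-3/\lambda^2)h/k$ in $Z$.

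It remains to remove the dummies. Let $\pi(\gamma')$ be the subsequence of original nodes of $\gamma'$. For a nonempty chain $\gamma$ of $G$, define

$$\bar q(\gamma)=\sum_{\pi(\gamma')=\gamma,\ \ell(\gamma')=\ell(\gamma)}q(\gamma'),\qquad\bar z(\gamma,v)=\sum_{\pi(\gamma')=\gamma}z(\gamma',v),$$

and let $\bar q(\emptyset)=1$. The objective value is unchanged. Constraint (3.3), and (3.1) for $\alpha=\emptyset$, are inherited directly.

If $\emptyset\ne\alpha\preceq\pi(\gamma')$, then $\gamma'$ has exactly one prefix $\alpha'$ with $\pi(\alpha')=\alpha$ and $\ell(\alpha')=\ell(\alpha)$. This prefix is proper when $\alpha\prec\pi(\gamma')$. Summing (3.1) and (3.2) over all such $\alpha'$ proves the corresponding constraints for $\alpha$. □

The main result now follows.

THEOREM 4.3. *There is a constant $k_0$ such that the following holds for $k\ge k_0$ and $1\le h\le e\ln k-40\sqrt{\ln k\,\ln\ln k}$. Given a connected graph $G$ with nonnegative rational weights, a randomized algorithm finds a BCT of $G$ of depth at most $h$ and expected weight at least*

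$$\Big(1-\frac9{\ln^2k}\Big)\frac hk\,\tau_k .$$

*Its running time is polynomial in $n^h$ and the input size. A BCT of at least this weight exists for arbitrary nonnegative real weights.*

*Proof.* Solve the LP and apply Proposition 3.2. The bound follows from Proposition 4.2 and $3\delta\le6/\lambda^2$. Rationality is needed only for the running time. □

COROLLARY 4.4. *For $k\ge k_0$ and $1\le h\le h_k$,*

$$h-\frac{25}{\ln k}\le k\,\beta(k,h)\le h .$$

*For $h\ge h_k$, including $h=\infty$,*

$$e\ln k-O\big(\sqrt{\ln k\,\ln\ln k}\big)\le k\,\beta(k,h)\le e\ln k+O(1).$$

*In particular, (1.2) holds uniformly in $h$.*

*Proof.* Combine Theorem 4.3 with Proposition 2.2, using $9e<25$ and the monotonicity of $\beta$ in $h$. □

## 5. Further limits.

### 5.1. The running time.

The exponent in Theorem 4.3 has the right order under the randomized Gap Exponential Time Hypothesis (Gap-ETH). Under that hypothesis, Chalermsook et al. [2] prove the following. There are constants $c_0,r_0>0$ such that, for any fixed $s\ge r\ge r_0$, no randomized $O(\nu^{c_0r})$-time algorithm distinguishes $\nu$-node graphs with an $s$-clique from those with no $r$-clique. Our reduction follows the Cayley graph idea of [3].

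PROPOSITION 5.1. *Assume randomized Gap-ETH. There are constants $c,h_0>0$ such that, for fixed $k\ge h\ge h_0$, no $O(n^{ch})$-time randomized algorithm finds a BCT of expected weight at least $h\tau_k/(2k)$ in every connected graph with unit weights.*

*Proof.* Let $\Gamma$ be a graph on $\{1,\dots,\nu\}$ with $\nu\ge3$. Choose a prime $p$ with $\nu<p\le2\nu$, and put $a_u=(u,u^2,u^3)\in\mathbb Z_p^3$. By Newton's identities, a sum of three of these vectors determines the multiset of their indices.

Let $G_0$ have the $n_0=(k+1)p^3$ nodes $(x,i)\in\mathbb Z_p^3\times\{0,\dots,k\}$. Join $(x,i)$ and $(y,j)$ when $x-y=a_u-a_v$ for an arc $uv$ of $\Gamma$. Obtain $G$ by adding a node adjacent to all others.

If $\{u_0,\dots,u_k\}$ is a clique of $\Gamma$, the cliques $\{(x+a_{u_i},i):0\le i\le k\}$ partition the nodes of $G_0$. Hence $\tau_k\ge kn_0/2$.

Conversely, take a clique of $G_0$ and translate it so that one first component is 0. The others are distinct differences $a_u-a_v$ along arcs of $\Gamma$. Adjacency of two of them, indexed by $(u,v)$ and $(u',v')$, gives a multiset identity $\{u,v',t\}=\{v,u',s\}$ for some arc $st$. If $u\ne u'$ and $v\ne v'$, this forces $u=s$, $v=t$, and $u'=v'$, which is impossible. So the pairs agree in one coordinate, and the identity shows that their other coordinates are adjacent. Distinct pairs that pairwise agree in a coordinate all agree in the same one. Thus $\Gamma$ has a clique of the same size.

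Put $r=\lfloor h/4\rfloor$. If $\Gamma$ has no $r$-clique, every BCT of $G$ has lists of length at most $r-1$, and hence at most $(r-1)n_0$ arcs. If $\Gamma$ has a $(k+1)$-clique, the algorithm returns at least $rn_0$ arcs in expectation. As $G$ has at most $n_0^2$ arcs, the output exceeds $(r-1)n_0$ arcs with probability at least $1/n_0$.

Running the algorithm $2n_0$ times distinguishes the two cases in time $O(\nu^{3ch+9})$. For $c=c_0/20$ and large $h$, this contradicts [2]. □

### 5.2. Arcs outside the graph.

A preconditioner may store explicit zeros. One can therefore take a BCT of the complete graph on $N$, giving weight 0 to the arcs outside $G$. This defeats the second example of Proposition 2.2 at depth $k$. Nevertheless, at depths polynomial in $k$ the worst-case gain over a tree remains polylogarithmic.

PROPOSITION 5.2. *For $k,h\ge2$ there is a weighted triangulated graph $H$ of width at most $k$ such that every BCT of depth at most $h$ of the complete graph on its nodes has weight $O(\ln^3h\cdot\ln(kh)/k)\,w(H)$, where $w(H)>0$.*

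*Proof.* Let $t=\lceil\log_2h\rceil$ and $m=\lfloor k/(t+1)\rfloor$. We may assume $m\ge1$, since the claim is otherwise trivial.

We define random processes that create and kill nodes. Each new node is joined to all nodes then alive. Process $P_0$ creates $m$ nodes. Process $P_s$ runs $P_{s-1}$ twice and then kills a uniformly random half of the $2m$ survivors of these two executions. During $P_t$ at most $(t+1)m\le k$ nodes are alive at once, and they form a clique.

Let $H$ be the union of all runs of $P_t$, which are equally likely. Two runs share a node exactly when they make the same choices before its creation. For each run, add $mh$ *test nodes* joined to its $m$ final survivors by arcs of weight 1. All other arcs have weight 0. The order of creation shows that $H$ is triangulated of width at most $k$.

Fix a BCT as in the statement and put $\rho=(1+1/t)/2$. For an execution of $P_s$ that creates the set $W$ and leaves the survivors $X$, let

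$$D=\max_\gamma\big(|\gamma\cap X|-\rho^s|\gamma\cap W|\big).$$

The maximum is over the legal sequences of length at most $h$, including the empty one. For $s=0$ we have $D=0$. For $s\ge1$, let $D_1,D_2$ belong to the two subexecutions, and let $X'$ be their $2m$ survivors. Then

$$D\le\rho(D_1+D_2)+F,\qquad F=\max_\gamma\big(|\gamma\cap X|-\rho|\gamma\cap X'|\big).$$

In computing $F$ we may truncate $\gamma$ at its last node in $X'$. This leaves at most $2mh+1$ sequences, all determined before the last halving. For each of them, Hoeffding's bound on exponential moments [8] gives

$$\mathbb E\Big[\exp\Big(\tfrac4t\big(|\gamma\cap X|-\rho|\gamma\cap X'|\big)\Big)\,\Big|\,X'\Big]\le1 .$$

Hence $\mathbb EF\le(t/4)\ln(2mh+1)$. Since $(2\rho)^t\le e$, the whole run satisfies $\mathbb ED\le t^2\ln(2mh+1)$.

The list of a test node contains at most $D+\rho^th\le D+e$ final survivors of its run. The lists of those survivors contain at most $mh$ test nodes in total. The BCT thus retains at most a fraction $(\mathbb ED+e+1)/m=O(t^3\ln(kh)/k)$ of the weight. □

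## 6. Conclusion and directions for future work.

For large width $k$, BCTs retain $(e+o(1))\ln k$ times the worst-case fraction retained by spanning trees, and depth $(e+o(1))\ln k$ suffices for this. At depth 2 the gain is a factor between $2k/(k+1)$ and 2 for every $k$. The constant $k_0$ in Theorem 4.3 is very large, and the LP is not proposed as a practical replacement for the heuristics of [5, 6].

Several questions remain. The second-order term of $k\beta(k,\infty)$ lies between $-O(\sqrt{\ln k\ln\ln k})$ and $O(1)$, and the exact value of $\beta(k,\infty)$ is known to us only for $k\le2$. With explicit zeros and depth $k$, the worst-case gain over a tree lies between order $\ln k$ and order $\ln^4k$. Finally, it would be useful to know for which networks the additional weight improves the spectrum of the preconditioned system.
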